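# A Short Proof of Fast Separation for Simple Domino-Parity Inequalities with Planar Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-cut algorithms for the Symmetric Traveling Salesman Problem depend on routines that detect violated inequalities. Letchford and Pearson showed that the *simple domino-parity* inequalities can be separated in $\mathcal O(n^2\log n)$ time, provided that the given point lies in the subtour polytope and has a planar support graph.

We give a short, self-contained proof of their theorem, using only one counting inequality, planar duality and Dijkstra's algorithm. The search for a violated inequality is reduced to a single table of distances in one sparse graph. Under the same assumptions, a variant that uses linear-time planar shortest paths runs in $\mathcal O(n^2)$ time.

**Keywords:** traveling salesman problem, planar graphs, separation, domino-parity inequalities.

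## 1 Introduction

In the *Symmetric Traveling Salesman Problem* (STSP), one is given a simple graph $G=(V,E)$ with $n\ge 3$ vertices and costs on the edges, and one seeks a cheapest Hamiltonian circuit. Exact algorithms usually start from the relaxation of Dantzig, Fulkerson & Johnson [3]:

$$x(\delta(i))=2\qquad \forall i\in V, \tag{1}$$

$$x(\delta(S))\ge 2\qquad \forall S:\ \emptyset\ne S\subsetneq V, \tag{2}$$

$$x_e\ge 0\qquad \forall e\in E. \tag{3}$$

We write $\delta(S)$ for the set of edges leaving $S$, $\delta(i)$ for $\delta(\{i\})$, and $x(Z)$ for $\sum_{e\in Z}x_e$. The solutions of (1)–(3) form the *subtour polytope*.

The relaxation is strengthened by adding further inequalities. To *separate* a class of inequalities is to find a member that a given point $x^*$ violates, or to establish that there is none. The *support graph* of $x^*$ is $G^*=(V,E^*)$, where $E^*=\{e: x^*_e>0\}$, and we put $m=|E^*|$. This paper concerns the *simple domino-parity* (simple DP) inequalities. They contain the 2-matching and simple comb inequalities, and are contained in the DP inequalities, as are all comb inequalities. For points in the subtour polytope, the following is known.

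- Letchford & Lodi [13] gave a polynomial-time separation algorithm for the simple DP inequalities. Fleischer, Letchford & Lodi [6] lowered its running time to $\mathcal O(n^2m^2\log(n^2/m))$.
- A recent preprint of Finet & Drouin-Touchette [5] shows that separating the comb inequalities is $\mathcal{NP}$-hard.

Stronger results are available if, in addition, $G^*$ is planar.

- Fleischer & Tardos [7] detect maximally violated comb inequalities in $\mathcal O(n^2\log n)$ time.
- Letchford [12] separates all DP inequalities in $\mathcal O(n^3)$ time. See [2] for computational experience.
- Letchford & Pearson [14] separate the simple DP inequalities in $\mathcal O(n^2\log n)$ time.

The last result is the one that we prove again. The proof in [14], which is the only one we know of, draws on two earlier papers. From [12] it takes a description of dominoes by three disjoint paths in the dual graph, and a reduction to odd circuits. From [13] it takes a division of dominoes into *light* and *heavy* ones, and three facts: light dominoes with a common root do not cross, at most one heavy domino can occur, and no root is needed twice. Its algorithm then modifies an auxiliary graph for each pair consisting of a dual face and a vertex on it, and solves an odd circuit problem in each of the resulting graphs.

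We keep the first phase of that algorithm and the distinction between light and heavy. The simplification comes from two observations.

- Heavy dominoes need never take part in a shortest-path computation. Each is tested by one look-up in a table of distances, computed in a fixed graph. This removes the modifications of the graph, the odd circuit subproblems and the result on repeated roots.
- All the structure that is still needed follows quickly from one counting inequality (Lemma 1). In particular, the theory of three disjoint paths can be bypassed.

Lemmas 3 and 4 below are versions of results in [13, 14] and [12], respectively. They are proved here in full, and no result about DP inequalities is assumed. Working with a fixed graph also allows us to improve the bound to $\mathcal O(n^2)$, under the same two assumptions on $x^*$.

Section 2 defines the inequalities and proves the counting inequality. Section 3 proves the theorem of Letchford and Pearson. Section 4, which is not needed for that proof, removes the logarithmic factor, and Section 5 concludes.

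## 2 Simple DP Inequalities

For disjoint vertex sets $B$ and $C$, let $E(B:C)$ be the set of edges between them. A *simple domino* is a triple $(i,B,C)$, where $i$ is a vertex, called the *root*, and $B,C$ are non-empty sets that partition $V\setminus\{i\}$. (In [14] this domino is written $\{\{i\},B\}$.)

Take a *handle* $H\subseteq V$ and simple dominoes $(i_j,B_j,C_j)$ for $j=1,\dots,t$, where $t\ge3$ is odd. With $\triangle$ denoting symmetric difference, put

$$F=\delta(H)\,\triangle\,E(i_1:B_1)\,\triangle\cdots\triangle\,E(i_t:B_t). \tag{4}$$

The associated *simple DP inequality* is

$$x(F)+\sum_{j=1}^t x\big(\delta(\{i_j\}\cup B_j)\cup E(i_j:B_j)\big)\ \ge\ 3t+1 .$$

The $j$th edge set in the sum is the disjoint union of $\delta(i_j)$ and $E(B_j:C_j)$. By (1), the inequality is therefore equivalent to

$$x(F)+\sum_{j=1}^t\big(x(E(B_j:C_j))-1\big)\ \ge\ 1. \tag{5}$$

We call the left-hand side of (5), evaluated at $x^*$, the *weight* of the inequality. Thus the violated inequalities are those of weight less than 1, and a most violated one has minimum weight.

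An inequality is reported by listing its handle and dominoes. It is harmless to allow $H=\emptyset$ or $H=V$, since exchanging $B_1$ with $C_1$ and replacing $H$ by $H\triangle\{i_1\}$ leaves the inequality unchanged.

The following counting inequality is familiar from the theory of 1-trees (Held & Karp [8]).

**Lemma 1** *Let $x^*$ lie in the subtour polytope, and let $V\setminus\{i\}$ be partitioned into $k$ non-empty sets. Then the edges joining different sets have total $x^*$-weight at least $k-1$.*

**Proof.** Call this total $y$, and add the constraints (2) for the $k$ sets. Each edge joining two of the sets is counted twice, and each edge at $i$ once. By (1), we obtain $2y+2\ge 2k$. $\square$

## 3 Separation of Simple DP Inequalities

From now on, $x^*$ lies in the subtour polytope and $G^*$ is planar, so that $m\le 3n$. Edges outside $E^*$ contribute nothing to (5), and we take all edge sets within $E^*$.

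By Lemma 1 with $k=2$, the graph $G^*$ is 2-connected. Embed it in the plane, in linear time [10], and let $\bar G^*$ be its dual, which has $\mathcal O(n)$ vertices and may have parallel edges. We identify each edge $e$ with its dual edge and give it the weight $x^*_e$. For an edge set $Z$, let $\partial Z$ be the set of dual vertices that have odd degree in $Z$. Note that $\partial(Z\triangle Z')=\partial Z\,\triangle\,\partial Z'$. We use two textbook facts about duality.

- **(D1)** We have $\partial Z=\emptyset$ if and only if $Z=\delta(S)$ for some $S\subseteq V$. Such an $S$ can be found by a search of $G^*$ in $\mathcal O(n)$ time. In particular, by (2), each circuit of $\bar G^*$ has weight at least 2.
- **(D2)** For each $i\in V$, the edges of $\delta(i)$ form a circuit $K_i$ bounding the face of $\bar G^*$ that corresponds to $i$. If $d_i$ is its length, then $\sum_i d_i=2m$.

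On a graph with $\mathcal O(n)$ vertices and edges and non-negative weights, Dijkstra's algorithm [4] with a binary heap finds shortest paths from one source in $\mathcal O(n\log n)$ time.

The separation algorithm has two phases. The first replaces the dominoes by chords of the circuits $K_i$, and the second selects an odd number of these chords.

### 3.1 Phase 1: finding the chords

A *detour at $i$* is a path in $\bar G^*$ that joins two distinct vertices of $K_i$ and uses no edge of $K_i$.

**Lemma 2**

*(a) Let $P$ be a detour at $i$, and let $R$ be either of the two paths in $K_i$ with the same ends. In $\mathcal O(n)$ time one can find a simple domino $(i,B,C)$ with $E(B:C)=P$ and $E(i:B)=R$. Moreover, $x^*(P)\ge1$.*

*(b) If a simple domino $(i,B,C)$ satisfies $x^*(E(B:C))<2$, then $E(B:C)$ is a detour at $i$, and its set of ends is $\partial E(i:B)$.*

**Proof.** (a) By (D1), $P\cup R=\delta(B)$ for some $B$. Taking the complement if necessary, we may assume that $i\notin B$. Let $C=V\setminus(B\cup\{i\})$. The edges of $\delta(B)$ that meet $i$ form $E(i:B)=R$, and the others form $E(B:C)=P$. As $P$ is non-empty, so are $B$ and $C$. Lemma 1 gives $x^*(P)\ge1$.

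(b) Let $Z=E(B:C)$. Since $Z\triangle E(i:B)=\delta(B)$, we have $\partial Z=\partial E(i:B)$, which is a set of vertices of $K_i$. Like any edge set, $Z$ splits into circuits and paths joining distinct vertices of $\partial Z$. Each circuit has weight at least 2. Each path is a detour at $i$, and so has weight at least 1. As $1\le x^*(Z)<2$, the splitting consists of a single path. $\square$

Phase 1, which is taken from [14], does the following for each $i\in V$ and each vertex $u$ of $K_i$.

1. Compute shortest paths from $u$ in $\bar G^*$ with the edges of $K_i$ deleted.
2. For each other vertex $v$ of $K_i$ that is reached, record a *chord at $i$* with ends $u$ and $v$ (once per unordered pair). Its weight is $x^*(P)-1$, where $P$ is the shortest detour found.

There are $2m$ shortest-path computations, so phase 1 takes $\mathcal O(n^2\log n)$ time. It yields at most $\sum_i d_i^2=\mathcal O(n^2)$ chords. Their weights are non-negative by Lemma 2(a).

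Following [13], we call a chord *light* if its weight is below $1/2$, and *heavy* otherwise. Two chords at $i$ *cross* if they have four distinct ends that alternate around $K_i$.

**Lemma 3** *No two light chords at the same vertex $i$ cross. Consequently, there are $\mathcal O(n)$ light chords in all.*

**Proof.** Take two crossing chords at $i$, with detours $P$ and $P'$. Let $(i,B,C)$ and $(i,B',C')$ be the dominoes given by Lemma 2(a), and $R,R'$ the corresponding paths in $K_i$. Since the ends alternate, there is an edge of $\delta(i)$ in both $R$ and $R'$, one in $R$ only, one in $R'$ only, and one in neither. In $G^*$, these edges lead from $i$ into

$$B\cap B',\qquad B\cap C',\qquad C\cap B',\qquad C\cap C',$$

respectively. These four sets are thus non-empty, and they partition $V\setminus\{i\}$. Every edge joining two of them lies in $P\cup P'$, so Lemma 1 gives $x^*(P)+x^*(P')\ge3$. The weights of the two chords therefore sum to at least 1, and one of them is heavy.

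It follows that the light chords at $i$ form a simple outerplanar graph on $d_i$ vertices, which has fewer than $2d_i$ edges. Summing over $i$ gives fewer than $4m$ light chords. $\square$

### 3.2 Phase 2: finding an odd circuit

Let $\bar G^+$ be obtained from $\bar G^*$ by adding all chords as new edges, and let $\bar G^{1/2}$ be obtained by adding only the light ones. We write $w$ for weights in these graphs. A walk is *odd* or *even* according to the number of times it traverses a chord.

Suppose that a list of edges of $\bar G^+$, with repetitions allowed, has even degree at every vertex and contains an odd number of chords. Then it contains an odd circuit of no greater weight: cancel equal pairs, split the remainder into circuits, and take an odd one. This takes linear time, and applies in particular to any odd closed walk.

**Lemma 4**

*(a) If a simple DP inequality has weight $\omega<1$, then $\bar G^+$ has an odd circuit of weight at most $\omega$.*

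*(b) An odd circuit of weight $\omega<1$ in $\bar G^+$ can be converted into a simple DP inequality of weight $\omega$. This needs $\mathcal O(n)$ shortest-path computations in subgraphs of $\bar G^*$, and $\mathcal O(n^2)$ further time.*

**Proof.** (a) By Lemma 1, the terms on the left of (5) are non-negative. Hence $x^*(E(B_j:C_j))<2$ for each $j$. By Lemma 2(b), there is a chord $e_j$ with set of ends $\partial E(i_j:B_j)$ and with $w(e_j)\le x^*(E(B_j:C_j))-1$. Applying $\partial$ to (4), and using $\partial\delta(H)=\emptyset$, we see that $F$ together with $e_1,\dots,e_t$ has even degree at every vertex. This list has an odd number of chords and weight at most $\omega$, so it contains the required circuit.

(b) Let the circuit consist of chords $e_1,\dots,e_t$ and a set $F$ of edges of $\bar G^*$. Then $t$ is odd and $t=\mathcal O(n)$. For each $j$, recompute the detour $P_j$ of $e_j$. Lemma 2(a) gives a domino $(i_j,B_j,C_j)$ such that $E(B_j:C_j)=P_j$ and $\partial E(i_j:B_j)$ is the set of ends of $e_j$. Since a circuit has even degrees,

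$$\partial\big(F\,\triangle\,E(i_1:B_1)\,\triangle\cdots\triangle\,E(i_t:B_t)\big)=\emptyset .$$

By (D1), the set in brackets is $\delta(H)$ for some $H$. With this handle, (4) holds and the left-hand side of (5) equals $\omega$.

It remains to check that $t\ne1$. If $t=1$, then $F$ and $P_1$ are paths in $\bar G^*$ with the same ends. Either they coincide, and each has weight at least 1, or their union contains a circuit. In both cases $\omega=x^*(F)+x^*(P_1)-1\ge1$, a contradiction. $\square$

We therefore need a minimum weight odd circuit in $\bar G^+$, if there is one of weight below 1. This graph may be too dense to search from every vertex, so we search only $\bar G^{1/2}$. Let $q(u,v)$ be the minimum weight of an even walk from $u$ to $v$ in $\bar G^{1/2}$. Phase 2 is as follows.

1. Compute $q(u,v)$ for all pairs of dual vertices.
2. Among all chords $e=uv$, light or heavy, choose one that minimises $w(e)+q(u,v)$.
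3. If this minimum is below 1, extract an odd circuit from the closed walk formed by $e$ and the even walk, and return it. Otherwise return nothing.

**Lemma 5** *If $\bar G^+$ has an odd circuit of weight below 1, phase 2 returns an odd circuit of minimum weight. Otherwise it returns nothing. It runs in $\mathcal O(n^2\log n)$ time.*

**Proof.** Each value considered in step 2 is the weight of an odd closed walk, which contains an odd circuit of no greater weight. Conversely, let $\Gamma$ be an odd circuit of weight below 1. It has at most one heavy chord. Deleting a chord $e=uv$ of maximum weight from $\Gamma$ therefore leaves an even path in $\bar G^{1/2}$, and so $w(e)+q(u,v)\le w(\Gamma)$. This proves correctness.

For step 1 we use the usual doubling device (see Barahona & Mahjoub [1]). Make two copies $v_0,v_1$ of each vertex $v$. An edge $uv$ of $\bar G^*$ gives edges $u_0v_0$ and $u_1v_1$, and a light chord $uv$ gives edges $u_0v_1$ and $u_1v_0$, in each case of the same weight as $uv$. Then $q(u,v)$ is the distance from $u_0$ to $v_0$. By Lemma 3, this graph has $\mathcal O(n)$ edges, so $\mathcal O(n)$ calls to Dijkstra's algorithm take $\mathcal O(n^2\log n)$ time. Step 2 spends constant time on each of the $\mathcal O(n^2)$ chords, and the walk in step 3 has $\mathcal O(n)$ edges. $\square$

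We now have the main theorem of [14].

**Theorem 1** *Let $x^*$ lie in the subtour polytope and have a planar support graph. In $\mathcal O(n^2\log n)$ time, one can find a most violated simple DP inequality, or establish that none is violated.*

**Proof.** Run the two phases. If nothing is returned, no inequality is violated, by Lemmas 5 and 4(a). Otherwise, Lemma 4(b) converts the returned circuit into a violated inequality, which has minimum weight by the same two lemmas. Each of the three stages takes $\mathcal O(n^2\log n)$ time. $\square$

## 4 Removing the Logarithmic Factor

Henzinger, Klein, Rao & Subramanian [9] showed that, in a planar graph with non-negative edge weights, a shortest-path tree from a given source can be computed in linear time. With their algorithm, phase 1 takes $\mathcal O(n^2)$ time, as was noted in [14], and so does the conversion in Lemma 4(b).

The graph $\bar G^{1/2}$ is also planar (compare Theorem 1 of [14]): by Lemma 3, the light chords at $i$ can be drawn without crossings in the face bounded by $K_i$. Doubling may destroy planarity, however. We avoid it by using the classical idea of closing a shortest-path tree with one further edge (Itai & Rodeh [11], Thomassen [15]).

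Replace phase 2 by the following steps, performed for each dual vertex $s$.

1. Compute a shortest-path tree rooted at $s$ in $\bar G^{1/2}$. For each vertex $v$, record the weight $\ell(v)$ and the parity of its tree path.
2. Consider each edge $e=uv$ of $\bar G^+$ that belongs to $\bar G^{1/2}$ or has $s$ as an end. Together with the tree paths to $u$ and $v$, it forms a closed walk. If this walk is odd, note its weight $\ell(u)+w(e)+\ell(v)$.

If the least weight noted over all $s$ is below 1, return an odd circuit contained in the corresponding walk. Otherwise return nothing.

**Theorem 2** *Under the assumptions of Theorem 1, its conclusion holds with a running time of $\mathcal O(n^2)$.*

**Proof.** The work for $s$ is $\mathcal O(n)$, plus constant time for each chord ending at $s$. The total is $\mathcal O(n^2)$. As in Lemma 5, it suffices to show that, for each odd circuit $\Gamma$ of weight below 1, a weight of at most $w(\Gamma)$ is noted.

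Let $f$ be a chord of maximum weight in $\Gamma$, and let $s$ be one of its ends. All other edges of $\Gamma$ lie in $\bar G^{1/2}$, so every edge of $\Gamma$ is considered in step 2 for this $s$.

For each vertex $v\ne s$ of $\Gamma$, we claim that both paths from $s$ to $v$ along $\Gamma$ have weight at least $\ell(v)$. This is clear for the path avoiding $f$, and also for the path through $f$ if $f$ is light. If $f$ is heavy, the path through $f$ has weight at least $1/2$, and so weighs more than the other path.

Now add the parities of the closed walks formed by the edges of $\Gamma$. Each tree path is counted twice and $\Gamma$ is odd, so some edge $e=uv$ of $\Gamma$ gives an odd walk. The rest of $\Gamma$ consists of a path from $s$ to $u$ and a path from $s$ to $v$, one of which may be trivial. By the claim, $\ell(u)+w(e)+\ell(v)\le w(\Gamma)$. $\square$

## 5 Conclusions

For points in the subtour polytope with planar support, simple DP separation rests on two facts: the light chords are few, and an odd circuit of weight below 1 needs a heavy chord only as its closing edge. Table 1 compares the resulting bounds with the earlier one.

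| Source | Shortest-path routine | Running time |
|---|---|---|
| Letchford & Pearson [14] | Dijkstra, optionally [9] in phase 1 | $\mathcal O(n^2\log n)$ |
| Theorem 1 | Dijkstra | $\mathcal O(n^2\log n)$ |
| Theorem 2 | Henzinger et al. [9] | $\mathcal O(n^2)$ |

*Table 1: Separation of simple DP inequalities for points in the subtour polytope with planar support.*

It is natural to ask whether the existence of a violated inequality can be decided in subquadratic time. Such an algorithm could not afford to list the chords, of which there may be quadratically many. We have also not addressed the conjecture in [14] that a point with planar support violates a simple DP inequality only if it violates a simple comb inequality.
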